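# Progressive decoupling for convex minus weakly convex programs with compact scenario sets: arbitrary distributions and no constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for nonconvex splitting methods usually rely on compactness and a constraint qualification. Both can fail in multistage stochastic programs with continuous distributions. We study feasible programs whose scenario costs are differences of convex and weakly convex functions and whose scenario constraint sets are convex and compact, under square-integrable bounds. For a progressive decoupling method with a growing proximal parameter, we prove that the $L^2$ distance from the serious iterates to the set of critical policies tends to zero. The distribution is arbitrary, and no constraint qualification or exact penalty is required. The iterates themselves may have no strong cluster point and a noncritical weak limit. In finite dimension, a bounded level set can replace compactness of the constraint set. For independent, compactly supported noise and continuous, uniformly weakly convex data, the result also holds for a variant that uses only finite scenario trees.

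**Keywords** Nonconvex optimization · Decomposition · Multistage stochastic programming · Fatou's lemma

**Mathematics Subject Classification** 49J52 · 49J53 · 90C15 · 90C26

## 1 Introduction

This work takes as its starting point the *CwC Progressive Decoupling Algorithm* of de Oliveira and Souza [1], which descends from [2, 3]. That method minimizes a convex minus weakly convex (CwC) function over the intersection of a convex set $X$ and a subspace $S$ of $\mathbb R^n$. Its convergence theorem asserts that cluster points of the serious iterates are critical. It assumes a bounded level set, the qualification $\operatorname{ri}X\cap S\ne\emptyset$ and, when only finitely many serious steps occur, exactness of a penalty function.

The leading application is multistage stochastic programming, where finite dimension means finitely many scenarios. Two obstacles appear for a general distribution. First, bounded sequences of policies have only weak cluster points, and criticality does not pass to weak limits. Second, multipliers for nonanticipativity need not exist. Even in the convex case, the classical existence result uses interiority and relatively complete recourse [4].

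The nonconvex splitting and augmented Lagrangian analyses of [5, 6] are finite-dimensional. Multiplier methods in Banach spaces [7, 8] pass to weak limits, which calls for some form of weak continuity of the derivatives. For continuous distributions, convergence of first-stage stationary points is known for smooth two-stage problems [9] and for two-stage problems with convex second-stage subproblems [10]. Consistency of multistage discretizations is established in [11] for convex problems. We know of no result showing that a local method approaches the critical *policies* of a nonconvex multistage problem with a general distribution.

Our main result, Theorem 3.1, is of this kind. For a feasible CwC program with compact convex scenario sets and square-integrable bounds, the serious iterates $x^\ell$ of our method satisfy
$$\operatorname{dist}_{L^2}\big(x^\ell,\{\text{critical policies}\}\big)\to0 .$$
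For a bounded sequence in $\mathbb R^n$, this says precisely that all cluster points are critical. Corollary 3.1 accordingly gives the conclusion of [1] without the relative-interior and exact-penalty hypotheses. The method is not identical to that of [1]: it solves scenario subproblems of the same form, but its proximal parameter tends to infinity and its multiplier is updated once per cycle. We claim no rate of convergence.

The algorithmic devices are known. Multiplier safeguarding comes from [12], and replacing a constraint qualification by asymptotic complementarity is in the spirit of [13]. The new ingredient is Proposition 3.1, which shows that almost critical policies are close in $L^2$ to exactly critical ones. It rests on a multistage refinement of Fatou's lemma in several dimensions [14, 15]. The one-stage step combines Lyapunov's convexity theorem, the biting technique [16], and a reduction to faces in the manner of Olech [17].

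Section 2 sets up the problem and collects the tools. Section 3 contains the algorithm and its analysis. Section 4 shows why the result cannot be phrased through cluster points alone, and Section 5 closes the paper.

**Notation.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. For a random vector, $\|x\|=(\mathbb E|x|^2)^{1/2}$. We work with Borel representatives and often omit the argument $\xi$. The Clarke subdifferential in the decision variable is $\partial^{\mathsf C}$. The space $\mathbb R^{\mathbb N}$ carries the product topology and the coordinatewise order. A *selection* of a set-valued map $\Gamma$ is a Borel map that belongs to $\Gamma$ almost surely (a.s.).

## 2 Preliminaries

We state the problem, give two examples, list the measure-theoretic tools, define criticality, and recall the theorem of [1].

### 2.1 Problem statement

Let $T\ge0$. The random vector $\xi=(\xi_1,\dots,\xi_T)$ has an arbitrary law on a product $\Xi=\Xi_1\times\dots\times\Xi_T$ of closed subsets of Euclidean spaces. For $T=0$, $\Xi$ is a single point. Put $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. We fix successive regular conditional distributions and use them to compute $\mathbb E_t:=\mathbb E[\,\cdot\,|\,\xi_{[t]}]$.

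Write $\mathbb R^n=\mathbb R^{n_0}\times\dots\times\mathbb R^{n_T}$, allowing $n_t=0$. A Borel map $x=(x_0,\dots,x_T):\Xi\to\mathbb R^n$ is *nonanticipative* if each $x_t$ depends only on $\xi_{[t]}$. In particular, $x_0$ is constant. Given a subspace $S_0\subset\mathbb R^{n_0}$, define
$$S:=\{x\in L^2: x\text{ is nonanticipative},\ x_0\in S_0\}.$$
The orthogonal projection $\Pi$ onto $S$ is given by $(\Pi x)_0=\operatorname{proj}_{S_0}\mathbb Ex_0$ and $(\Pi x)_t=\mathbb E_tx_t$ for $t\ge1$. We write $\Pi^\perp=I-\Pi$. Every $\lambda\in S^\perp$ satisfies $\mathbb E_t\lambda_t=0$ for $t\ge1$.

With $\mathcal X:=\{x\in L^2:x(\xi)\in X(\xi)\text{ a.s.}\}$, the problem is
$$\min_{x\in\mathcal X\cap S} f(x),\qquad f(x):=\mathbb E\big[c(x(\xi),\xi)-w(x(\xi),\xi)\big].\tag{1}$$
The assumptions are as follows.

i) $c:\mathbb R^n\times\Xi\to\mathbb R$ is convex in $x$ and Borel in $\xi$.

ii) $w:\mathbb R^n\times\Xi\to\mathbb R$ is Borel in $\xi$, and $w(\cdot,\xi)+\frac{\mu_w(\xi)}2|\cdot|^2$ is convex for some Borel function $\mu_w:\Xi\to[0,\infty)$. This function may be unknown and unbounded.

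iii) $X$ is a measurable set-valued map with nonempty closed convex values, and $\mathcal X\cap S\neq\emptyset$.

iv) There is $\rho\in L^2$ such that, for all $\xi$, $x\in X(\xi)$ and $g\in\partial^{\mathsf C}w(x,\xi)$,
$$|x|,\ |g|\le\rho(\xi),\qquad |c(x,\xi)|,\ |w(x,\xi)|\le\rho(\xi)^2 .$$

### 2.2 Examples

#### 2.2.1 Finite-dimensional linkage problems

For $T=0$, problem (1) is the problem of [1], with an arbitrary subspace $S=S_0$. Assumption iii) is weaker than $\operatorname{ri}X\cap S\ne\emptyset$. For instance, let $X$ be the unit disk centered at $(0,1)$, let $S=\mathbb R\times\{0\}$, and let $f$ be the first coordinate. The origin is the only feasible point, and no $y\in S^\perp$ belongs to $\nabla f(0)+N_X(0)$.

#### 2.2.2 Programs with continuous distributions

Consider a two-stage standard quadratic program as in [1, §4.1]. Here $T=1$, $X$ is the unit simplex, $c=0$, and $w(x,\xi)=-x^\top M(\xi)x$ with $M(\xi)$ symmetric. Assumptions i)–iv) hold for every square-integrable random matrix $M$, Gaussian ones included. One can take $\mu_w=2|M|$ and $\rho=1+2|M|$, where $|M|$ is the operator norm.

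### 2.3 Key variational and measure-theoretic concepts

For $x,x'\in X(\xi)$ and $g\in\partial^{\mathsf C}w(x,\xi)$,
$$w(x',\xi)\ge w(x,\xi)+\langle g,x'-x\rangle-\min\Big\{\tfrac{\mu_w(\xi)}2|x'-x|^2,\ 2\rho(\xi)|x'-x|\Big\}.\tag{2}$$
The first bound is the subgradient inequality for weakly convex functions, and it holds on all of $\mathbb R^n$. The second follows from iv) and the mean value theorem. The graph of $\partial^{\mathsf C}w(\cdot,\xi)$ is closed. The subgradients and minimizers used below can be chosen measurably [18, Cor. 14.6, Thms. 14.37 and 14.56].

We use three further facts.

**(L) Lyapunov's theorem** [19, Thm. 5.5]. A finite atomless measure with values in a finite-dimensional space has convex range.

**(M) Measurable selection** [20, Props. 7.47 and 7.50]. Let $Y,Z$ be Polish spaces, and let $Y$ carry a Borel probability. Let $B\subset Y\times Z$ be Borel with almost all sections nonempty, and let $\psi:B\to[0,\infty)$ be Borel. Then $\psi^*(y):=\inf\{\psi(y,z):(y,z)\in B\}$ is measurable for the completed probability. For each $\epsilon>0$ there is a Borel map $z(\cdot)$ such that $(y,z(y))\in B$ and $\psi(y,z(y))\le\psi^*(y)+\epsilon$ a.s.

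**(C) Coding of Borel functions.** Let $Y$ be a closed subset of a Euclidean space. There is a Borel map $\Phi:\mathbb N^{\mathbb N}\times Y\to\mathbb R$ such that, under any Borel probability on $Y$, every real Borel function equals some $\Phi(\alpha,\cdot)$ a.s.

To see (C), enumerate as $\phi_1,\phi_2,\dots$ the rational-valued simple functions over a countable algebra generating the Borel sets. They are dense for convergence in probability under every law. Set $\Phi(\alpha,y)=\lim_j\phi_{\alpha_j}(y)$ when a finite limit exists, and $\Phi(\alpha,y)=0$ otherwise.

### 2.4 Necessary optimality conditions

Set
$$D(a,x,g,\xi):=c(a,\xi)-c(x,\xi)-\langle g,a-x\rangle .$$

**Definition 2.1** A policy $\bar x\in\mathcal X\cap S$ is *critical* if there is a selection $\bar g$ of $\partial^{\mathsf C}w(\bar x(\xi),\xi)$ such that
$$\mathbb E\,D(p,\bar x,\bar g,\xi)\ge0\qquad\forall p\in\mathcal X\cap S.\tag{3}$$
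The set of critical policies is denoted by $\mathcal C$.

For $T=0$, this reads $0\in\partial c(\bar x)-\partial^{\mathsf C}w(\bar x)+N_{X\cap S}(\bar x)$, which is the definition in [1, eq. (4)]. Local minimizers are critical. Indeed, convexity of $c$, (2) and dominated convergence give
$$f(\bar x+\tau(p-\bar x))-f(\bar x)\le\tau\,\mathbb ED(p,\bar x,\bar g,\xi)+o(\tau).$$

The stagewise structure of (1) matters, because a CwC problem on a bounded subset of a Hilbert space may have no critical point. On the unit ball of $L^2(0,1)$, take $c=0$ and $w(x)=\frac12\int_0^1[t\,x(t)^2+(1-t)x(t)]\,dt$. A critical point must have the form $x(t)=\frac{1-t}{2(\beta-t)}$, with $\beta\ge0$ and $\beta(1-\|x\|)=0$. For $\beta<1$ this function is not square integrable. For $\beta\ge1$ its norm is at most $1/2$, which violates complementarity.

### 2.5 The CwC progressive decoupling algorithm in brief

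The method of [1] linearizes $w$ at a serious iterate and applies progressive decoupling to the resulting regularized convex model. A trial point becomes the next serious iterate when it sufficiently decreases $f+P_X$, where $P_X$ is a penalty function for $X$.

**Theorem 2.1 (Thm. 3.1 in [1])** *Let $T=0$. Assume i)–iii), $\operatorname{ri}X\cap S\neq\emptyset$, and boundedness of the level set of $f$ in $X\cap S$ at the feasible starting point. If there are infinitely many serious steps, all cluster points of the serious iterates are critical. If there are finitely many and $P_X$ is exact for the last convex model, the last serious iterate is critical.*

We quote this theorem only for comparison.

## 3 Progressive Decoupling under a General Distribution

We now give the method and analyze it.

### 3.1 The algorithm

The method runs in cycles. Within a cycle, the multiplier and the proximal parameter are frozen, and scenario subproblems alternate with projections onto $S$.

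---

**Algorithm 1**

*Step 0: Initialization.* Choose $1\le r_1\le r_2\le\cdots$ with $r_\ell\to\infty$, positive integers $N_\ell$ with $N_\ell/r_\ell^2\to\infty$, and $y^1\in S^\perp$ with $\|y^1\|\le r_1^{1/4}$.

For $\ell=1,2,\dots$ do the following.

*Step 1: Trial points.* Pick any $u^0\in\mathcal X$. For $k=0,\dots,N_\ell-1$, take a selection $v^k$ of $\partial^{\mathsf C}w(u^k(\xi),\xi)$ and set
$$u^{k+1}(\xi)=\operatorname*{argmin}_{x\in X(\xi)}\ c(x,\xi)-\langle v^k(\xi)+y^\ell(\xi),x\rangle+\frac{r_\ell}2\big|x-(\Pi u^k)(\xi)\big|^2.\tag{4}$$

*Step 2: Serious iterate.* For an index $k$ minimizing $\|u^{k+1}-u^k\|$, set
$$\tilde x^\ell=u^k,\qquad g^\ell=v^k,\qquad\hat x^\ell=u^{k+1},\qquad x^\ell=\Pi\hat x^\ell .$$

*Step 3: Multiplier.* Set $\lambda^\ell=y^\ell-r_\ell(\hat x^\ell-x^\ell)$. Let $y^{\ell+1}$ be the projection of $\lambda^\ell$ onto the ball $\{y:\|y\|\le r_{\ell+1}^{1/4}\}$.

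---

A natural choice for $u^0$ is the last trial point of the previous cycle. The method needs no function values and no estimate of $\mu_w$. Under iv), it needs no feasible starting policy either. By induction, $y^\ell,\lambda^\ell\in S^\perp$.

### 3.2 Convergence analysis

The first lemma refines Fatou's lemma in several dimensions. The classical result yields one selection of cluster points with a controlled mean. We need to obtain such a mean by changing given selections on a small set only. The proof is in the Appendix.

**Lemma 3.1** *Let $V$ be a finite-dimensional normed space and $K\subset V$ a closed convex cone containing no line. Let $\zeta^k$ be integrable $K$-valued Borel functions of a random vector $\omega$, with $\mathbb E\zeta^k\to m$. Then $\sup_k\mathbb E|\zeta^k|<\infty$, and there is a subsequence, not relabeled, with the following properties.*

*a) The set $\Gamma(\omega)$ of cluster points of $\{\zeta^k(\omega)\}$ is a.s. nonempty.*

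*b) If $b^k$ are selections of $\Gamma$ with $b^k-\zeta^k\to0$ in probability, then for large $k$ there are integrable selections $\hat b^k$ of $\Gamma$ such that*
$$m-\mathbb E\hat b^k\in K,\qquad\mathbb P(\hat b^k\ne b^k)\to0 .$$

The next lemma treats all stages and countably many expectation inequalities at once. Its hypothesis c) says that these inequalities involve only finitely many degrees of freedom at each node.

**Lemma 3.2** *Let $x^k:\Xi\to\mathbb R^n$ be nonanticipative and $z^k:\Xi\to\mathbb R_+^{\mathbb N}$ be Borel. Let $G\subset\Xi\times\mathbb R^n\times\mathbb R^{\mathbb N}_+$ be a Borel set with sections $G(\xi)$. Suppose that:*

*a) almost surely, $\{x^k(\xi)\}$ is bounded and all cluster points of $\{(x^k(\xi),z^k(\xi))\}$ lie in $G(\xi)$;*

*b) the coordinates of $z^k$ are integrable, and $\mathbb Ez^k\to m\in\mathbb R^{\mathbb N}$;*

*c) for $t=1,\dots,T$ there are finite-dimensional subspaces $V_t(\xi_{[t-1]})\subset\mathbb R^{\mathbb N}$ such that, outside a null set, $\mathbb E_tz^k\in V_t(\xi_{[t-1]})$ for all $k$.*

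*Let $\mathcal A$ be the set of nonanticipative $x$ for which some Borel $z$ satisfies $(x,z)\in G(\xi)$ a.s. and $\mathbb Ez\le m$. Then $\mathcal A\neq\emptyset$ and*
$$\inf_{x\in\mathcal A}\mathbb E\min\{1,|x^k-x|\}\to0 .$$

*Proof* The hypotheses pass to subsequences, so it suffices to obtain the conclusion along some subsequence. We use induction on $T$. For $T=0$, every cluster point of the bounded sequence $\{x^k\}$ belongs to $\mathcal A$.

Let $T\ge1$. Pass to a subsequence with $x_0^k\to\bar x_0$, and replace $G$ by its intersection with $\{x_0=\bar x_0\}$. This preserves a) and can only shrink $\mathcal A$.

Put $V=V_1$, $K=V\cap\mathbb R^{\mathbb N}_+$ and $\zeta^k(\xi_1)=\mathbb E_1z^k$. Finitely many coordinates determine an element of $V$. Hence, for any norm on $V$, the $\zeta^k$ are integrable and $\mathbb E\zeta^k\to m$ in $V$. Pass to the subsequence of Lemma 3.1, with cluster sets $\Gamma(\xi_1)$.

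*Tail problems.* Write $\xi'=(\xi_2,\dots,\xi_T)$, and let $\nu_{\xi_1}$ be its conditional law. Regard $(x_0,x_1)$ as the initial block of a model with noise $\xi'$. By Fubini's theorem, for almost every $\xi_1$ the sections $x^k(\xi_1,\cdot)$, $z^k(\xi_1,\cdot)$ and $G(\xi_1,\cdot)$ satisfy a) and c) under $\nu_{\xi_1}$. The mean of $z^k(\xi_1,\cdot)$ is $\zeta^k(\xi_1)$. Thus the induction hypothesis applies along every subsequence on which $\zeta^k(\xi_1)$ converges.

*Measurable choice of tails.* Apply (C) to each coordinate, coding those of $x_t$ as functions of $(\xi_2,\dots,\xi_t)$ only. Countably many codes combine into one $\alpha\in\mathbb N^{\mathbb N}$. We obtain maps $(x_\alpha,z_\alpha)(\xi')$, jointly Borel in $(\alpha,\xi')$, with $x_\alpha$ nonanticipative in the tail model. Under any law of $\xi'$, they represent up to null sets all Borel pairs $(x,z)$ with $x$ nonanticipative.

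Let $B$ be the set of triples $(\xi_1,b,\alpha)$ such that
$$b\in\Gamma(\xi_1),\qquad(x_\alpha,z_\alpha)\in G(\xi_1,\cdot)\ \ \nu_{\xi_1}\text{-a.s.},\qquad\int z_\alpha\,d\nu_{\xi_1}\le b .$$
This set is Borel. The first condition reads $\liminf_k|b-\zeta^k(\xi_1)|=0$, and the others involve integrals of Borel functions against a Borel kernel. Define on $B$
$$\psi_k(\xi_1,b,\alpha)=|b-\zeta^k(\xi_1)|+\int\min\{1,|x^k(\xi_1,\cdot)-x_\alpha|\}\,d\nu_{\xi_1},$$
and let $\psi_k^*(\xi_1)$ be its infimum over $(b,\alpha)$. For almost every $\xi_1$, the induction hypothesis gives two facts:

1. For each $b\in\Gamma(\xi_1)$ there is $\alpha$ with $(\xi_1,b,\alpha)\in B$.
2. We have $\psi_k^*(\xi_1)\to0$ along every subsequence on which $\zeta^k(\xi_1)$ converges.

By fact 2, $\psi^*_k\mathbf 1_{\{|\zeta^k|\le M\}}\to0$ a.s. for every $M$. Since $\{\zeta^k\}$ is bounded in $L^1$, it follows that $\psi_k^*\to0$ in probability. By (M), there are Borel maps $b^k(\xi_1)$ and $\alpha^k(\xi_1)$ with $(\xi_1,b^k,\alpha^k)\in B$ a.s. and $\psi_k(\xi_1,b^k,\alpha^k)\to0$ in probability.

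*Correction of the mean.* Take $\hat b^k$ from Lemma 3.1 b), so that $\mathbb E\hat b^k\le m$. Where $\hat b^k=b^k$, set $\hat\alpha^k=\alpha^k$. Elsewhere, use fact 1 and (M) to choose $\hat\alpha^k$ with $(\xi_1,\hat b^k,\hat\alpha^k)\in B$. Define
$$(\bar x^k,\bar z^k)(\xi_1,\xi')=(x_{\hat\alpha^k(\xi_1)},z_{\hat\alpha^k(\xi_1)})(\xi').$$
This pair is Borel and lies in $G(\xi)$ a.s. In particular $\bar x^k_0=\bar x_0$ a.s., so $\bar x^k$ is nonanticipative after a change on a null set. Moreover, $\mathbb E\bar z^k\le\mathbb E\hat b^k\le m$. Hence $\bar x^k\in\mathcal A$, and
$$\mathbb E\min\{1,|x^k-\bar x^k|\}\le\mathbb E\min\{1,\psi_k(\xi_1,b^k,\alpha^k)\}+\mathbb P(\hat b^k\neq b^k)\to0.\qquad\square$$

We now isolate what is needed from the algorithm. Call a sequence $(\hat x^\ell,g^\ell,\lambda^\ell)\in L^2\times L^2\times S^\perp$ *asymptotically critical* if it satisfies the following conditions.

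**(A1)** Almost surely, $|\hat x^\ell|,|g^\ell|\le\rho$ and $|c(\hat x^\ell,\xi)|\le\rho^2$. Moreover, $\|\Pi^\perp\hat x^\ell\|\to0$ and $\limsup_\ell\mathbb E\langle\lambda^\ell,\hat x^\ell\rangle\le0$.

**(A2)** There are integrable $\eta^\ell\ge0$ with $\mathbb E\eta^\ell\to0$ such that, a.s.,
$$D(a,\hat x^\ell,g^\ell,\xi)\ge\langle\lambda^\ell,a-\hat x^\ell\rangle-\eta^\ell\qquad\forall a\in X(\xi).$$

**(A3)** Every subsequence has a further subsequence along which, a.s., all cluster points $(a,g)$ of $(\hat x^\ell(\xi),g^\ell(\xi))$ satisfy $a\in X(\xi)$ and $g\in\partial^{\mathsf C}w(a,\xi)$.

No bound is imposed on $\lambda^\ell$. All three conditions pass to subsequences.

**Proposition 3.1 (Almost critical policies are near critical ones)** *Assume i)–iv). Let $(\hat x^\ell,g^\ell,\lambda^\ell)$ be asymptotically critical, and put $x^\ell=\Pi\hat x^\ell$. Then, along a subsequence, there are $\bar x^\ell\in\mathcal C$ with $\|x^\ell-\bar x^\ell\|\to0$. Each $\bar x^\ell(\xi)$ is a.s. a cluster point of $\{x^j(\xi)\}_j$.*

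*Proof* Let $\{p^i\}_{i\in\mathbb N}$ be dense in $\mathcal X\cap S$, and define
$$A^{\ell,i}:=4\rho^2+\eta^\ell-\langle\lambda^\ell,p^i-\hat x^\ell\rangle .$$
By (A1), (A2) and iv),
$$A^{\ell,i}\ge4\rho^2-D(p^i,\hat x^\ell,g^\ell,\xi)\ge0\quad\text{a.s.}\tag{5}$$
Since $\lambda^\ell\in S^\perp$, the mean
$$\mathbb EA^{\ell,i}=4\|\rho\|^2+\mathbb E\eta^\ell+\mathbb E\langle\lambda^\ell,\hat x^\ell\rangle$$
does not depend on $i$, and its upper limit is at most $4\|\rho\|^2$. Pass to a subsequence along which this mean and $\mathbb Eg^\ell$ converge, $|\hat x^\ell-x^\ell|\to0$ a.s., and the property in (A3) holds.

With $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, put
$$z^\ell:=(g^\ell+\rho\mathbf 1,\ A^{\ell,1},A^{\ell,2},\dots)\in\mathbb R^{\mathbb N}_+ .$$
Let $G(\xi)$ be the set of cluster points of $(x^\ell(\xi),z^\ell(\xi))$. Its graph is Borel, and hypotheses a) and b) of Lemma 3.2 hold.

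To verify c), fix $t\ge1$. For $\tau\ge t$ we have $\mathbb E_t\langle\lambda^\ell_\tau,p^i_\tau\rangle=\mathbb E_t\langle\mathbb E_\tau\lambda^\ell_\tau,p^i_\tau\rangle=0$. Therefore
$$\mathbb E_tA^{\ell,i}=\mathbb E_t\big[4\rho^2+\eta^\ell+\langle\lambda^\ell,\hat x^\ell\rangle\big]-\sum_{\tau<t}\big\langle\mathbb E_t\lambda^\ell_\tau,\ p^i_\tau(\xi_{[\tau]})\big\rangle .$$
As a sequence in $i$, this is a linear combination of the constant sequence and the coordinates of $(p^i_\tau(\xi_{[\tau]}))_i$ for $\tau<t$. These finitely many sequences depend only on $\xi_{[t-1]}$, and not on $\ell$. Adding the first $n$ coordinate directions gives c).

Let $\mathcal A$ be the set in Lemma 3.2. We claim that $\mathcal A\subset\mathcal C$. Take $\bar x\in\mathcal A$, and write its associated map as $\bar z=(\bar g+\rho\mathbf 1,\bar A^1,\bar A^2,\dots)$. For almost every $\xi$, along a subsequence that may depend on $\xi$,
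$$x^\ell\to\bar x,\qquad\hat x^\ell\to\bar x,\qquad g^\ell\to\bar g,\qquad A^{\ell,i}\to\bar A^i\quad\text{for all }i.$$
Thus $\bar x_0\in S_0$. By (A3), $\bar x\in X(\xi)$ and $\bar g\in\partial^{\mathsf C}w(\bar x,\xi)$ a.s. In particular, $\bar x\in\mathcal X\cap S$. Passing to the limit in (5) and integrating gives
$$4\|\rho\|^2-\mathbb ED(p^i,\bar x,\bar g,\xi)\le\mathbb E\bar A^i\le4\|\rho\|^2 .$$
So (3) holds for every $p^i$. By density and dominated convergence it holds for every $p\in\mathcal X\cap S$, which proves the claim.

Lemma 3.2 provides $\bar x^\ell\in\mathcal A$ with $x^\ell-\bar x^\ell\to0$ in probability. Then $\hat x^\ell-\bar x^\ell\to0$ in probability, and this difference is dominated by $2\rho$. It therefore tends to zero in $L^2$, and so does $x^\ell-\bar x^\ell$. $\square$

**Proposition 3.2 (Serious iterates)** *Under i)–iv), the sequence $(\hat x^\ell,g^\ell,\lambda^\ell)$ of Algorithm 1 is asymptotically critical.*

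*Proof* Fix a cycle, write $r=r_\ell$ and $y=y^\ell$, and define
$$\varphi(u):=f(u)-\mathbb E\langle y,u\rangle+\tfrac r2\|\Pi^\perp u\|^2,\qquad\sigma_r:=\big\|2\rho\,\mathbf 1_{\{\mu_w>r/2\}}\big\| .$$
By dominated convergence, $\sigma_r\to0$ as $r\to\infty$. Let $d^k=u^{k+1}-u^k$. Compare $u^{k+1}$ with $u^k$ in the $r$-strongly convex problem (4) and integrate:
$$\mathbb Ec(u^{k+1},\xi)-\mathbb E\langle v^k+y,d^k\rangle+\tfrac r2\|u^{k+1}-\Pi u^k\|^2+\tfrac r2\|d^k\|^2\le\mathbb Ec(u^k,\xi)+\tfrac r2\|\Pi^\perp u^k\|^2 .$$
Using $\|u^{k+1}-\Pi u^k\|\ge\|\Pi^\perp u^{k+1}\|$ and (2), we obtain
$$\varphi(u^{k+1})\le\varphi(u^k)-\tfrac r4\|d^k\|^2+\sigma_r\|d^k\|\le\varphi(u^k)-\tfrac r8\|d^k\|^2+\tfrac2r\sigma_r^2.\tag{6}$$
The oscillation of $\varphi$ on $\mathcal X$ is at most $4\|\rho\|^2+2r^{1/4}\|\rho\|+\frac r2\|\rho\|^2=O(r)$. Summing (6) and using Step 2 gives
$$r_\ell^2\|\hat x^\ell-\tilde x^\ell\|^2\le O(r_\ell^2/N_\ell)+16\sigma_{r_\ell}^2\to0.\tag{7}$$
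Since $\hat x^\ell\in X(\xi)$ and $g^\ell\in\partial^{\mathsf C}w(\tilde x^\ell,\xi)$, condition (A3) follows by taking subsequences with $\hat x^\ell-\tilde x^\ell\to0$ a.s.

Put $e^\ell=r_\ell\Pi(\hat x^\ell-\tilde x^\ell)$, so that $\|e^\ell\|\to0$. We have $y^\ell-r_\ell(\hat x^\ell-\Pi\tilde x^\ell)=\lambda^\ell-e^\ell$. Optimality in (4) therefore yields
$$D(a,\hat x^\ell,g^\ell,\xi)\ge\langle\lambda^\ell-e^\ell,a-\hat x^\ell\rangle\qquad\forall a\in X(\xi).\tag{8}$$
This gives (A2) with $\eta^\ell=2\rho|e^\ell|$.

Finally, set $s_\ell=\sqrt{r_\ell}\,\|\Pi^\perp\hat x^\ell\|$. Step 3 implies
$$\mathbb E\langle\lambda^\ell,\hat x^\ell\rangle\le r_\ell^{-1/4}s_\ell-s_\ell^2\le\tfrac14r_\ell^{-1/2}.\tag{9}$$
Insert a feasible policy in (A2), integrate, and use the first inequality in (9):
$$s_\ell^2-r_\ell^{-1/4}s_\ell\le4\|\rho\|^2+\mathbb E\eta^\ell.\tag{10}$$
Thus $\{s_\ell\}$ is bounded and $\|\Pi^\perp\hat x^\ell\|\to0$. Together with (9) and iv), this proves (A1). $\square$

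**Theorem 3.1** *Consider Algorithm 1 applied to problem (1) under assumptions i)–iv), with an arbitrary distribution of $\xi$. Then $\mathcal C\ne\emptyset$, and the following hold.*

*a) The serious iterates satisfy $\displaystyle\lim_{\ell\to\infty}\inf_{\bar x\in\mathcal C}\|x^\ell-\bar x\|=0$.*

*b) Every strong cluster point of $\{x^\ell\}$ is a critical policy.*

*c) The initial decisions $\{x_0^\ell\}$ are bounded, and each of their cluster points is the initial decision of a critical policy.*

*Proof* By Proposition 3.2, Proposition 3.1 applies to every subsequence. This gives $\mathcal C\neq\emptyset$ and a).

For b), apply Proposition 3.1 to a subsequence converging a.s. to the cluster point. The resulting critical policies coincide with that point.

For c), note that $|x_0^\ell|\le\|\rho\|$. Apply Proposition 3.1 to a subsequence along which $x_0^\ell$ converges. The resulting critical policies have the limit as their initial decision. $\square$

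In finite dimension, assumption iv) can be replaced by the level-set hypothesis of Theorem 2.1.

**Corollary 3.1** *Let $T=0$ and assume i)–iii). Suppose that $x^\circ\in X\cap S$ and that $\mathcal L=\{x\in X\cap S:f(x)\le f(x^\circ)\}$ is bounded. If every cycle of Algorithm 1 starts at $x^\circ$, then $\{x^\ell\}$ is bounded and all its cluster points are critical.*

*Proof* Let $U$ be an open ball containing $\mathcal L$. When $r_\ell\ge2\mu_w$, inequality (6) holds with $\sigma_r=0$ and does not use iv). Since $\varphi(x^\circ)=f(x^\circ)$, all trial points of such a cycle satisfy
$$f(u^k)+\tfrac{r_\ell}4|\Pi^\perp u^k|^2\le f(x^\circ)+r_\ell^{-1/2}.\tag{11}$$

Suppose that infinitely many cycles contain an index $k$ with $u^k\in U$ and $u^{k+1}\notin U$. For these points, (11) gives $|\Pi^\perp u^k|=O(r_\ell^{-1/2})$. Strong convexity in (4) gives, for any $s\in\partial c(u^k)$,
$$r_\ell|u^{k+1}-u^k|\le|s-v^k-y^\ell+r_\ell\Pi^\perp u^k|=O(r_\ell^{1/2}).$$
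These points $u^k$ thus have a cluster point on the boundary of $U$. By (11), it belongs to $\mathcal L$, a contradiction.

Hence all trial points lie in $U$ from some cycle on. From then on, the run is also a run for $X'=X\cap U'$, where $U'$ is a larger concentric closed ball. The set $X'$ satisfies iv), so Theorem 3.1 shows that every cluster point is critical for $X'$. Such a point lies in the interior of $U'$, and $D$ is convex in its first argument. Condition (3) therefore extends from $X'\cap S$ to $X\cap S$. $\square$

### 3.3 Additional comments and specialization to finite scenario trees

Proposition 3.1 does not refer to Algorithm 1, so it applies to any method that produces (A1)–(A3). When the multipliers are bounded in $L^2$, the last condition in (A1) follows from $\|\Pi^\perp\hat x^\ell\|\to0$.

For a continuous distribution, Step 1 involves infinitely many subproblems and exact conditional expectations. Both can be avoided by refining a scenario tree from one cycle to the next.

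Assume that $\xi_1,\dots,\xi_T$ are independent, which is no restriction when $T=1$. The data may still depend on the whole path $\xi$. Let $q_t^\ell:\Xi_t\to\Xi_t$ be finitely valued Borel maps such that $q_t^\ell$ is a function of $q_t^{\ell+1}$. Put $q^\ell(\xi)=(q_1^\ell(\xi_1),\dots,q_T^\ell(\xi_T))$.

The *tree variant* of Algorithm 1 starts with $y^1=0$. In cycle $\ell$, it evaluates $c$, $w$ and $X$ at $q^\ell(\xi)$, and it chooses $u^0\in X(q^\ell(\xi))$ and the subgradients as functions of $q^\ell(\xi)$. By independence, $\Pi$ maps functions of $q^\ell(\xi)$ to functions of $q^\ell(\xi)$. Each step then consists of finitely many convex subproblems and weighted averages.

**Theorem 3.2 (Tree variant)** *Assume i)–iii), with $\mu_w$ constant and $\xi_1,\dots,\xi_T$ independent. Suppose that $\Xi$ is compact, that $c$ and $w$ are jointly continuous, and that $X$ is compact-valued and continuous in the Hausdorff distance $d_H$. Choose the trees so that*
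$$\sup_\xi|q^\ell(\xi)-\xi|\to0\quad\text{and}\quad r_\ell h_\ell^2\to0,\qquad\text{where } h_\ell:=\sup_\xi d_H\big(X(q^\ell(\xi)),X(\xi)\big).$$
*Then the conclusions of Theorem 3.1 hold for the tree variant, with $\mathcal C$ the critical set of the original problem (1). The discretized problems need not be feasible.*

*Proof* All sets $X(\xi)$ lie in one compact ball $Y$. By continuity and uniform weak convexity, there is a constant $\rho$ for which the bounds in iv) hold on all of $Y\times\Xi$.

The derivations of (7), (8) and (9) do not use feasibility, so they hold for the discretized data. Given $a\in X(\xi)$, apply (8) at a point $a'\in X(q^\ell(\xi))$ with $|a-a'|\le h_\ell$. Since $c$ is uniformly continuous on $Y\times\Xi$, condition (A2) holds for the original data with
$$\eta^\ell=2\rho|e^\ell|+h_\ell|\lambda^\ell|+o(1),$$
where the last term is deterministic.

We have $\|\lambda^\ell\|\le r_\ell^{1/4}+\sqrt{r_\ell}\,s_\ell$ and $h_\ell\sqrt{r_\ell}\to0$. Hence $\mathbb E\eta^\ell\le o(1)(1+s_\ell)$. Inequality (10), obtained from a feasible policy of the original problem, now shows that $\{s_\ell\}$ is bounded. Thus $\mathbb E\eta^\ell\to0$, and (A1) and (A2) hold.

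For (A3), take a subsequence with $\hat x^\ell-\tilde x^\ell\to0$ a.s., and let $(a,g)$ be a cluster point of $(\hat x^\ell(\xi),g^\ell(\xi))$. Then $a\in X(\xi)$ because $h_\ell\to0$. By joint continuity, the subgradient inequality at $(\tilde x^\ell,q^\ell(\xi))$ passes to the limit:
$$w(x,\xi)\ge w(a,\xi)+\langle g,x-a\rangle-\tfrac{\mu_w}2|x-a|^2\qquad\forall x\in\mathbb R^n .$$
Hence $g\in\partial^{\mathsf C}w(a,\xi)$. The sequence is asymptotically critical, and the proof of Theorem 3.1 applies. $\square$

## 4 An Example without Strong Cluster Points

One might hope to strengthen Theorem 3.1 by proving that strong cluster points exist, or that weak cluster points are critical. Both statements are false. The example adapts the spiraling trajectories known for descent methods [21], giving each scenario its own angular speed.

**Proposition 4.1** *For all sequences $\{r_\ell\}$ and $\{N_\ell\}$ allowed in Step 0, there are a problem satisfying i)–iv) and a run of Algorithm 1 whose serious iterates have no strong cluster point and converge weakly to a noncritical policy.*

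*Proof* Let $T=1$, $n_0=0$, $n_1=3$, and let $\xi$ be uniform on $[1,2]$. Then $S=L^2$ and all multipliers vanish. Take $c=0$, and let $X$ be the closed ball of radius $2$ about the origin.

Start each cycle at the last trial point of the previous one, and number all steps consecutively. Put $\tau_k=1/r_\ell$ if step $k$ belongs to cycle $\ell$. Then $\tau_k\le1$ is nonincreasing and $\sum_k\tau_k=\infty$. Define
$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+\tau_ke^{-2\theta_k}.$$
The increments $\delta_k=\theta_{k+1}-\theta_k$ are nonincreasing, and $\theta_k\to\infty$. For each $\xi$, set
$$\gamma(\theta)=(\cos\xi\theta,\ \sin\xi\theta,\ e^{-\theta}),\qquad W(\theta)=-\int_\theta^\infty e^{-2s}|\gamma'(s)|^2\,ds,$$
$$u^k=\gamma(\theta_k),\qquad v^k=\frac{u^{k+1}-u^k}{\tau_k}=e^{-2\theta_k}\big(\gamma'(\theta_k)+O(\delta_k)\big).$$
Since $|\gamma'|^2\le5$, we have $-\frac52e^{-2\theta}\le W(\theta)\le0$ and $|v^k|\le\sqrt5\,e^{-2\theta_k}$.

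We claim that there is $C\ge4$, independent of $\xi$, such that
$$\big|W(\theta_j)-W(\theta_k)-\langle v^k,u^j-u^k\rangle\big|\le C|u^j-u^k|^2\qquad\forall j,k.\tag{12}$$
Let $j\neq k$ and $\Delta=|\theta_j-\theta_k|$, so that $\delta_k\le\Delta$.

- If $\Delta\le1$, Taylor's formula bounds the left side by $O(\Delta^2+\delta_k\Delta)=O(\Delta^2)$. Also, $|u^j-u^k|\ge2\sin(\xi\Delta/2)\ge\Delta/2$.
- If $\Delta>1$, put $\theta=\min\{\theta_j,\theta_k\}$. The left side is $O(e^{-2\theta})$, and the third coordinate gives $|u^j-u^k|\ge e^{-\theta}/2$.

This proves (12). With $a=(0,0,1)$, define
$$w(x,\xi)=\max\Big\{\langle a,x\rangle-C|x|^2,\ \ \sup_k\big[W(\theta_k)+\langle v^k,x-u^k\rangle-C|x-u^k|^2\big]\Big\}.$$
The function $w+C|\cdot|^2$ is a supremum of affine functions with uniformly bounded coefficients. Hence i)–iv) hold with constant $\mu_w$ and $\rho$.

At $u^k$, the first term of the maximum is at most $1-C<W(\theta_k)$. By (12), the $k$th term of the supremum is active there. Thus $v^k\in\partial^{\mathsf C}w(u^k,\xi)$, and (4) returns $u^k+\tau_kv^k=u^{k+1}$. So $\{u^k\}$ is a run of the algorithm.

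The serious iterates form a subsequence of $\{u^k\}$. They have norm at least $1$ and converge weakly to $0$ by the Riemann–Lebesgue lemma. They therefore have no strong cluster point.

At $x=0$, the supremum in the definition of $w$ is at most $\sqrt{10}-4<0$. Hence $w=\langle a,x\rangle-C|x|^2$ near the origin, and $\partial^{\mathsf C}w(0,\xi)=\{a\}$. Condition (3) fails for $\bar x=0$ and $p\equiv a$. $\square$

## 5 Conclusions

We have extended the criticality theorem of [1] to feasible multistage CwC programs with arbitrary distributions, compact convex scenario sets and square-integrable bounds. For a decoupling method with a growing proximal parameter, the serious iterates approach the set of critical policies in $L^2$. No constraint qualification, relatively complete recourse or exact penalty is needed. Under the independence, compactness and continuity assumptions of Theorem 3.2, finite scenario trees suffice.

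The result is qualitative. We leave open whether it holds with a bounded proximal parameter, and which additional assumptions yield a rate.

## References

1. W. de Oliveira and J. C. O. Souza. A progressive decoupling algorithm for minimizing the difference of convex and weakly convex functions over a linear subspace. Manuscript, July 2024.
2. R. T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued Var. Anal.*, 27:863–893, 2019.
3. R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 16:119–147, 1991.
4. R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.*, 6:170–187, 1976.
5. K. Sun and X. A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS J. Optim.*, 5, 2023. arXiv:2104.01470.
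6. F. Atenas and M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.
7. C. Kanzow, D. Steck, and D. Wachsmuth. An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.*, 56:272–291, 2018.
8. E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. *SIAM J. Optim.*, 30:2956–2982, 2020.
9. D. Ralph and H. Xu. Convergence of stationary points of sample average two-stage stochastic programs: a generalized equation approach. *Math. Oper. Res.*, 36:568–592, 2011.
10. H. Li and Y. Cui. A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269, 2022.
11. T. Pennanen. Epi-convergent discretizations of multistage stochastic programs. *Math. Oper. Res.*, 30:245–256, 2005.
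12. R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.*, 18:1286–1309, 2007.
13. R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.*, 20:3533–3554, 2010.
14. D. Schmeidler. Fatou's lemma in several dimensions. *Proc. Amer. Math. Soc.*, 24:300–306, 1970.
15. Z. Artstein. A note on Fatou's lemma in several dimensions. *J. Math. Econom.*, 6:277–282, 1979.
16. J. K. Brooks and R. V. Chacon. Continuity and compactness of measures. *Adv. Math.*, 37:16–26, 1980.
17. C. Olech. Extremal solutions of a control system. *J. Differential Equations*, 2:74–101, 1966.
18. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
19. W. Rudin. *Functional Analysis*. McGraw-Hill, 2nd edition, 1991.
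20. D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
21. P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

## Appendix

**Proof of Lemma 3.1.** Since $K$ is closed and contains no line, some linear functional dominates the norm on $K$. Hence $\sup_k\mathbb E|\zeta^k|<\infty$.

*Step 1: Removing concentrations.* Let
$$\vartheta(M)=\limsup_k\mathbb E\big[|\zeta^k|\mathbf 1_{\{|\zeta^k|>M\}}\big],\qquad\vartheta=\lim_{M\to\infty}\vartheta(M).$$
Choose a subsequence such that $\mathbb E[|\zeta^k|\mathbf 1_{B_k}]\ge\vartheta-1/k$, where $B_k=\{|\zeta^k|>2^k\}$. Put $\tilde\zeta^k=\zeta^k\mathbf 1_{B_k^c}$. Then
$$\limsup_k\mathbb E\big[|\tilde\zeta^k|\mathbf 1_{\{|\tilde\zeta^k|>M\}}\big]\le\vartheta(M)-\vartheta ,$$
so $\{\tilde\zeta^k\}$ is uniformly integrable. Since $\sum_k\mathbb P(B_k)<\infty$, almost surely $\tilde\zeta^k=\zeta^k$ for all large $k$.

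Pass to a further subsequence with $\mathbb E\tilde\zeta^k\to m'$. Then $m-m'=\lim_k\mathbb E[\zeta^k\mathbf 1_{B_k}]\in K$. By a diagonal argument, we may also assume that $\zeta^k$ converges at every atom of the law of $\omega$. All these properties pass to subsequences, and Steps 2 and 3 apply to each such subsequence.

*Step 2: Approximation by selections.* By the scalar Fatou lemma, $\liminf_k|\zeta^k|$ is integrable. This proves a). The graph of $\Gamma$ is Borel, so (M) gives an integrable selection $b^\circ$.

For each $M$, we have $\operatorname{dist}(\zeta^k,\Gamma)\mathbf 1_{\{|\zeta^k|\le M\}}\to0$ a.s. Thus $\operatorname{dist}(\zeta^k,\Gamma)\to0$ in probability. By (M), selections $b^k$ with $b^k-\zeta^k\to0$ in probability exist.

Given any such selections, let $\tilde b^k=b^k$ where $|b^k-\tilde\zeta^k|\le1$, and $\tilde b^k=b^\circ$ elsewhere. Uniform integrability gives
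$$\mathbb P(\tilde b^k\ne b^k)\to0,\qquad\mathbb E|\tilde b^k-\tilde\zeta^k|\to0,\qquad m_k:=\mathbb E\tilde b^k\to m'.\tag{13}$$

*Step 3: Mixing.* Let $I$ be the set of means of integrable selections of $\Gamma$. Any two such selections $b,b'$ agree at the atoms. Applying (L) on the atomless part gives, for each $\tau\in[0,1]$, a Borel set $E$ with
$$\mathbb P(E)\le\tau,\qquad\mathbb E\big[b'\mathbf 1_E+b\mathbf 1_{E^c}\big]=\tau\,\mathbb Eb'+(1-\tau)\,\mathbb Eb.\tag{14}$$
Hence $I$ is convex. By (13), $m'\in\operatorname{cl}I$.

*Step 4: Reaching the relative interior.* Choose the subsequence so that $\dim I$ is as small as possible. We claim that $m'\in\operatorname{ri}I$.

Otherwise, there is a linear functional $\pi$, not constant on $I$, with $\pi\le\pi(m')$ on $I$. The function $\max\{\pi(\tilde b^j),\pi(\tilde b^k)\}$ is the image under $\pi$ of an integrable selection, so its mean is at most $\pi(m')$. Consequently,
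$$\mathbb E|\pi(\tilde b^j)-\pi(\tilde b^k)|\le2\pi(m')-\pi(m_j)-\pi(m_k)\to0\qquad(j,k\to\infty).$$
By (13), $\pi(\tilde\zeta^k)$ converges in $L^1$ to a function with mean $\pi(m')$. Along a further subsequence, $\pi(\zeta^k)$ converges to that function a.s. The set of means for this subsequence is contained in $I\cap\{\pi=\pi(m')\}$, which has smaller dimension than $I$. This contradiction proves the claim.

*Step 5: Correction.* Let $b^k$ be as in b), and take $\tilde b^k$ and $m_k$ from (13). Put $\tau_k=|m_k-m'|^{1/2}+1/k$. The points $m_k+(m'-m_k)/\tau_k$ lie in the affine hull of $I$ and converge to $m'\in\operatorname{ri}I$. For large $k$, we therefore have $\tau_k\le1$, and each of these points is the mean of an integrable selection.

Mix that selection with $\tilde b^k$ according to (14), with $\tau=\tau_k$. The resulting selection $\hat b^k$ satisfies
$$\mathbb E\hat b^k=m',\qquad\mathbb P(\hat b^k\neq b^k)\le\tau_k+\mathbb P(\tilde b^k\ne b^k)\to0 .$$
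Since $m-m'\in K$, this proves b). $\square$
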